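\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{The Hausdorff Dimension of Priors with Linear Optimal Bayesian Estimators under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random vector $X\in\bbR^n$ is to be recovered from $Y=X+Z$, with $Z$ standard normal, and the error is measured by the $p$th power of a norm. For the $\ell_p$ norm with $1\le p\le2$, Barnes, Dytso, Liu and Poor proved that only a Gaussian prior has a linear, positive definite optimal estimator. This work shows how badly that conclusion can fail when the norm is perturbed. For $p>1$ and $n\ge2$, every norm is a limit of smooth norms under which a prior supported on countably many parallel lines has such an estimator. Conversely, for every norm and every $p\ge1$, a prior with such an estimator gives no mass to sets of Hausdorff dimension below one. For $p>1$, the least dimension over all norms is therefore exactly one. For $p=1$ and $n\ge3$ the construction gives parallel planes, which places the least dimension between one and two.
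\end{abstract}

\section{Introduction}

Let $X\in\bbR^n$ be a signal with prior $P_X$, and suppose that one sees
\begin{equation}
Y=X+Z,
\end{equation}
where the noise $Z$ is independent of $X$ and has the standard Gaussian density $\phi$. Errors are charged by the loss $\ell=N^p$, where $N$ is a norm and $p\ge1$. We say that $P_X$ \emph{induces} the matrix $\sfA$ if, for almost every $y$, the point $\sfA y$ minimizes\footnote{The integral is finite for every prior. When the Bayes risk is finite, the definition says that $\sfA Y$ is an optimal estimator.}
\begin{equation}\label{eq:post}
v\mapsto\int \ell(x-v)\phi(y-x)\,\rmd P_X(x).
\end{equation}
Throughout, $0\prec\sfA\prec\sfI$. The prior $\mathcal N(0,(\sfI-\sfA)^{-1}\sfA)$ induces $\sfA$ under every such loss.

Barnes, Dytso, Liu and Poor \cite{BDLP} proved that no other prior does so when $\ell(x)=\|x\|_p^p$ and $1\le p\le2$. For $p>2$, $n=1$ and $\sfA=a$, they gave further priors that do, with densities proportional to
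\begin{equation}\label{eq:old}
\rme^{-\frac{1-a}{2a}x^2}\big(1+\rho\cos(\omega x/\sqrt a+\theta)\big).
\end{equation}
These departures from the Gaussian are mild: the densities are analytic and at most a constant multiple of the Gaussian one. One might therefore expect a linear estimator of full rank to force the prior to have a density, at least for losses close to those covered by the uniqueness theorem. We show that it does not, and we ask how small the lower Hausdorff dimension
\begin{equation}
\dim P_X=\inf\{\dim_H E:\ E\text{ Borel},\ P_X(E)>0\}
\end{equation}
can be.

\subsection{Past Work}

Under squared error, linearity of the conditional mean characterizes conjugate priors in exponential families \cite{DY}. Conditions for linearity under even powers of the error and general additive noise appear in \cite{AVR}. The scalar case of the results quoted above, including \eqref{eq:old}, comes from \cite{BDLP1}. A closely related characterization of the normal law by medians was found earlier in \cite{LMP}. More recently, \cite{BD} studied stability for squared and absolute error, keeping the loss fixed and letting the estimator be nearly linear. Here the estimator stays exactly linear and the loss moves. We know of no earlier singular prior that induces a nonsingular matrix in this model.

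Dimension bounds for measures are known under restrictions on the Fourier transform \cite{RW,Sto}, on the wave front set \cite{AW}, and under differential constraints \cite{ADHR}. They are the closest relatives of our lower bound, and wave front arguments are available when the norm is smooth. For an arbitrary norm the Fourier transform of $N^p$ is only a distribution, and we use a different argument.

Several of our tools are classical. The construction follows the pattern of the moment method for the heat equation \cite{FR}, and uses Ingham's infinite convolutions \cite{Ing} and the cosine transform \cite{Kol}. The lower bound uses tangent measures \cite{Pre} and a selection of scales in the manner of Pliss \cite{Pli}.

\subsection{Contributions and Outline}

Section~\ref{sec:pre} recalls the convolution identity of \cite{BDLP} and proves four lemmas. Section~\ref{sec:main} contains Theorem~\ref{thm:main}, which has three parts.
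\begin{itemize}
\item For every norm and every $p\ge1$, a prior that induces $\sfA$ has dimension at least one. In particular, it has no atoms.
\item For $p>1$ and $n\ge2$, dimension one is attained for a dense set of smooth norms. For $p=1$ and $n\ge3$ we attain dimension two, and we leave the exact value open.
\item For $1<p\le2$ and $n\ge2$, a smooth perturbation of $\|x\|_p^p$ of size $\rme^{-c/\eta^2}$ already admits a prior on a lattice of lines with spacing of order $\eta$.
\end{itemize}
The perturbed norms depend on $\sfA$. Section~\ref{sec:disc} shows that the lower bound fails for convex losses that are not homogeneous.

\subsection{Notation}

We write $|\cdot|$ for Euclidean length, $\bbS$ for the unit sphere of $\bbR^n$, and $\phi$ for the standard Gaussian density in any dimension. The product $z\cdot w$ is bilinear, and $z^2=z\cdot z$. The Fourier transform is $\widehat f(\xi)=\int\rme^{-\rmi\xi\cdot x}f(x)\,\rmd x$. The Schwartz class and the tempered distributions are $\cS$ and $\cS'$, and $D_\lambda f=f(\lambda\,\cdot)$. For a homogeneous function, $\|\cdot\|_{C^k}$ is the maximum on $\bbS$ of the moduli of its derivatives of order at most $k$. Positive constants $c,C$ may change from line to line unless they have been fixed.

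\section{Preliminaries}\label{sec:pre}

\subsection{The Convolution Identity}

Let $P$ be the law of $\sfA^{-1/2}X$, and put
\begin{equation}\label{eq:defs}
L(x)=\ell(\sfA^{1/2}x),\qquad K_L=\phi\nabla L,\qquad \rmd\mu(x)=\rme^{x^T(\sfI-\sfA)x/2}\,\rmd P(x).
\end{equation}
The following reduction is that of \cite{BDLP}, stated for a general loss.

\begin{prop}\label{prop:conv}
Let $\ell$ be even, convex and of polynomial growth. Then $P_X$ induces $\sfA$ if and only if $K_L*\mu=0$ almost everywhere.
\end{prop}
\begin{proof}
Set $u=\sfA^{1/2}y$ and $v=\sfA^{1/2}v'$. Up to a positive factor that does not depend on $v'$, \eqref{eq:post} equals the convex function $\int L(v'-x)\phi(u-x)\,\rmd\mu(x)$. The choice $v=\sfA y$ corresponds to $v'=u$. By Fubini's theorem, for almost every $u$ the function $L$ is differentiable at $u-x$ for $\mu$-almost every $x$. For such $u$, dominated convergence shows that the gradient at $v'=u$ exists and equals $(K_L*\mu)(u)$.
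\end{proof}

\subsection{Interpolation on a Lattice and Homogeneous Extension}

Let $\Gamma=\{\zeta x:\ x\in\bbR^d,\ \zeta\in\bbC,\ |\arg\zeta|\le\pi/4\}$. Every $z\in\Gamma$ satisfies $\re z^2\ge0$ and $|z^2|=|z|^2$. Let $\cH$ be the Banach space of functions holomorphic on the open unit neighborhood of $\Gamma$ in $\bbC^d$ for which
\[
\|g\|_{\cH}=\sup\{\rme^{|z|}|g(z')|:\ z\in\Gamma,\ |z'-z|<1\}<\infty .
\]

\begin{lem}\label{lem:interp}
Fix $c>0$ and let $T$ be sufficiently large. For $\omega\in T\bbZ^d$, let $u_\omega\in\bbC$ and $v_\omega\in\bbC^d$ satisfy $|u_\omega|+|v_\omega|\le\rme^{-c|\omega|^2}$, with $u_0=0$ and $v_0=0$. Then there is $g\in\cH$ with $\|g\|_{\cH}\le\rme^{-cT^2/2}$ such that
\[
\widehat{\phi g}(\omega)=u_\omega,\qquad \nabla\widehat{\phi g}(\omega)=v_\omega\qquad(\omega\in T\bbZ^d).
\]
\end{lem}
\begin{proof}
Let $\Theta=1+\sum_{k\ge1}l_kU_k$, where the $U_k$ are independent and uniform on $[0,1]$, and the $l_k\propto k^{-3/2}$ sum to one. For $\zeta\in\bbC$,
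\[
|\bbE\,\rme^{-\zeta l_kU_k}|\le\min\Big\{1,\frac{2}{l_k|\zeta|}\Big\}\max\{1,\rme^{-l_k\re\zeta}\}.
\]
The number of $k$ for which the minimum is at most $1/\rme$ grows like $|\zeta|^{2/3}$. Hence, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:ingham}
|\bbE\,\rme^{-\zeta\Theta}|\le C_0\,\rme^{-|\zeta|^{1/2}}\max\{\rme^{-\re\zeta},\rme^{-2\re\zeta}\}.
\end{equation}
Fix $b\ge\max\{1,32c^{-1}\log C_0\}$. For $\omega\ne0$, put
\[
M=\lceil8|\omega|^2/b\rceil,\qquad W_\omega(z)=\big(\bbE\,\rme^{-b\Theta z^2/(2M)}\big)^M .
\]
This is an average of the functions $\rme^{-sz^2/2}$ over $s\in[b,2b]$. So it is even and entire, and $\widehat W_\omega(0)\ge(\pi/b)^{d/2}$.

If $z\in\Gamma$ and $|z'-z|\le3$, then $|z'^2-z^2|\le6|z|+9$, and hence $|z'^2|^{1/2}\ge|z|-8$. Since $(bM/2)^{1/2}\ge2|\omega|$, \eqref{eq:ingham} gives
\begin{equation}\label{eq:W}
|W_\omega(z')|\le C_0^M\exp\Big(-\tfrac12\re z^2-2|\omega|(|z|-8)+b(6|z|+9)\Big).
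\end{equation}

Let $\sigma$ be the density of a sum of two independent vectors that are uniform on $[-\pi/T,\pi/T]^d$. For large $T$ it is supported in the unit ball. Its transform equals one at the origin, and vanishes together with its gradient at the other points of $T\bbZ^d$. Define
\[
V_\omega=\frac{\rme^{\rmi\omega\cdot x}(\sigma*W_\omega)}{\widehat W_\omega(0)},\qquad
V_{\omega,j}=\frac{-\rmi\,\rme^{\rmi\omega\cdot x}\,\partial_j(\sigma*W_\omega)}{\widehat W_\omega(0)} .
\]
At $\omega$, the value and gradient of $\widehat V_\omega$ are $(1,0)$, and those of $\widehat V_{\omega,j}$ are $(0,e_j)$. At every other lattice point all of them vanish.

By Cauchy's estimate, the bound \eqref{eq:W} holds for $\sigma*W_\omega$ and its first partial derivatives when $|z'-z|<1$. For such $z'$ we also have
\[
|\rme^{\rmi\omega\cdot z'}/\phi(z')|\le C\exp\big(\tfrac12\re z^2+|z|+|\omega|(|z|+1)\big).
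\]
If $T\ge6b+2$, it follows that $V_\omega/\phi$ and $V_{\omega,j}/\phi$ have norm in $\cH$ at most
\[
CC_0^M\rme^{17|\omega|}\le C\rme^{c|\omega|^2/4+17|\omega|},
\]
with $C$ independent of $T$ and $\omega$. The series
\[
g=\phi^{-1}\sum_{\omega\ne0}\Big(u_\omega V_\omega+\sum_jv_{\omega,j}V_{\omega,j}\Big)
\]
therefore converges in $\cH$ and has the stated properties.
\end{proof}

The next lemma writes a member of $\cH$ as a Gaussian average of a homogeneous function of more variables.

\begin{lem}\label{lem:lift}
Let $G$ be standard normal in $\bbR^m$, and let $r+m>2$. For every $g\in\cH$ there is a smooth $\rho:\bbR^d\to\bbC$ such that
\[
\bbE\big[|G|^r\rho(x/|G|)\big]=g(x),\qquad |\partial^\alpha\rho(x)|\le C_\alpha\|g\|_{\cH}\,\rme^{-|x|/2}
\]
for all $x\in\bbR^d$ and all multi-indices $\alpha$.
\end{lem}
\begin{proof}
Put $\nu=(r+m)/2>1$ and
\[
\rho(x)=\frac1{2\pi\rmi}\int_{\re\zeta=1}\rme^\zeta\zeta^{-\nu}g(\sqrt{2\zeta}\,x)\,\rmd\zeta .
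\]
For fixed $x$, the function $F(\zeta)=\zeta^{-\nu}g(\sqrt\zeta\,x)$ is holomorphic and $O(|\zeta|^{-\nu})$ in the right half-plane. Its inverse Laplace transform at $v>0$, computed on the line $\re\zeta=1/v$, is $v^{\nu-1}\rho(x/\sqrt{2v})$. Thus
\[
\int_0^\infty\rme^{-v}v^{\nu-1}\rho(x/\sqrt{2v})\,\rmd v=F(1)=g(x).
\]
Since $|G|^2/2$ has the gamma law of shape $m/2$, this is the required identity after $\rho$ is multiplied by a constant.

Integrating by parts $k$ times in the definition of $\rho$ replaces $\zeta^{-\nu}$ by $\zeta^{-\nu-k}$ and $g$ by
\[
g_k=\prod_{l=0}^{k-1}\big(\nu+l-\tfrac12z\cdot\nabla\big)g .
\]
Cauchy's estimates give $|\partial^\alpha g_k(z)|\le C\|g\|_{\cH}\rme^{-|z|/2}$ on $\Gamma$. Take $k=|\alpha|$ and differentiate under the integral. This produces a factor $(2\zeta)^{k/2}$, so the integral still converges absolutely. The bound follows because $|\sqrt{2\zeta}\,x|\ge|x|$.
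\end{proof}

\subsection{Rescaled Distributions and Zeros in a Sector}

Normalized dilates of a tempered distribution may have no nonzero limit. The next lemma shows that a suitable modulation prevents this at most scales.

\begin{lem}\label{lem:select}
Let $f\in\cS'(\bbR^n)$ not be a polynomial, and let $0<\varepsilon<1$. There are a vector $\xi_*\ne0$, a set $J$ of positive integers with lower density at least $1-\varepsilon$, and a weakly closed set $\cK\subset\cS'\setminus\{0\}$ bounded by a single continuous seminorm on $\cS$, with the following property. If $g=\rme^{-\rmi\xi_*\cdot z}f$ and $j\in J$, then a positive multiple of $D_{2^j}g$ lies in $\cK$.
\end{lem}

Such a set $\cK$ is compact and metrizable, and convergence in it is uniform on compact subsets of $\cS$.

\begin{proof}
Let $U,U_0,U_1,\dots$ be independent with a common smooth density supported in the unit ball. Put $\chi(z)=\bbE\exp(-\rmi z\cdot\sum_{k\ge0}2^{-k}U_k)$. Then $\chi\in\cS$, and $|\chi(z)|\ge1/2$ for $|z|\le1/4$. For integers $j\ge0$, let
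\[
W(\xi,j)=\langle f,\rme^{-\rmi\xi\cdot z}\chi(2^{-j}z)\rangle .
\]
For some $M_0\ge1$ we have
\begin{equation}\label{eq:mart}
W(\xi,j)=\bbE\,W(\xi+2^{-j}U,j+1),\qquad |W(\xi,j)|\le C2^{M_0j}(1+|\xi|)^{M_0}.
\end{equation}
The functions $W(\cdot,j)$ converge to $\widehat f$, which is not supported at the origin. So there is a pair $(\xi_0,j_0)$ with $W(\xi_0,j_0)\ne0$ and $|\xi_0|>4\cdot2^{-j_0}$.

Put $M=M_0/\varepsilon$ and $V(\xi,j)=2^{-Mj}|W(\xi,j)|$. Given $(\xi_k,j_k)$, write $r_k=2^{-j_k}$ and $V_k=V(\xi_k,j_k)$. Let $(\xi_{k+1},j_{k+1})$ maximize $V$ over
\[
\Omega_k=\{(\xi,j):\ j>j_k,\ |\xi-\xi_k|\le4r_k-6\cdot2^{-j}\}.
\]
The bound in \eqref{eq:mart} shows that the maximum exists. The identity in \eqref{eq:mart} gives $V_{k+1}\ge2^{-M}V_k$. The points $\xi_k$ converge to some $\xi_*$, and
\[
|\xi_*-\xi_k|\le4r_k,\qquad\text{and hence}\qquad|\xi_*-\xi_k|\le4r_k-2r_{k+1}.
\]
In particular $\xi_*\ne0$. From $2^{-Mk}V_0\le V_k\le C2^{-(M-M_0)j_k}$ we get $(1-\varepsilon)j_k\le k+C$. So $J=\{j_k:k\ge1\}$ has the required density.

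We claim that, for $k\ge1$, $j\ge j_k+3$ and all $\xi$,
\begin{equation}\label{eq:Vbound}
V(\xi,j)\le C(1+|\xi-\xi_*|/r_k)^MV_k .
\end{equation}
There are three cases.
\begin{itemize}
\item If $|\xi-\xi_*|\le r_k$, then $(\xi,j)\in\Omega_{k-1}$, so $V(\xi,j)\le V_k$.
\item If $r_{l+1}<|\xi-\xi_*|\le r_l$ with $1\le l<k$, then likewise $V(\xi,j)\le V_l\le2^{M(k-l)}V_k$. Here $2^{k-l-1}\le r_{l+1}/r_k$.
\item If $|\xi-\xi_*|>r_1$, then $V(\xi,j)\le C|\xi-\xi_*|^M$ by \eqref{eq:mart}, while $V_k\ge r_k^MV_0$.
\end{itemize}

Now let $h_k=r_k^{-n}D_{1/r_k}g/|W(\xi_k,j_k)|$. Then
\begin{equation}\label{eq:hk}
|\langle h_k,\rme^{-\rmi\xi\cdot z}\chi(2^{-j}z)\rangle|=\frac{|W(\xi_*+r_k\xi,j_k+j)|}{|W(\xi_k,j_k)|}.
\end{equation}
By \eqref{eq:Vbound}, this is at most $C2^{Mj}(1+|\xi|)^M$ for $j\ge3$. A smooth dyadic partition of unity writes any $\Phi\in\cS$ as $\sum_{j\ge3}\Phi_j\,\chi(2^{-j}\cdot)$. Here $\Phi_j$ is supported in $|z|\le2^{j-2}$ and, for $j>3$, in $|z|\ge2^{j-4}$. Fourier inversion gives
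\[
|\langle h_k,\Phi\rangle|\le C\sum_{j\ge3}2^{Mj}\int(1+|\xi|)^M|\widehat\Phi_j(\xi)|\,\rmd\xi ,
\]
and the right side is a continuous seminorm of $\Phi$ that does not depend on $k$.

Let $\cK$ be the weak closure of $\{h_k:k\ge1\}$. For each $k$, \eqref{eq:hk} equals one at $j=0$ and some $|\xi|\le4$. The test functions with $j=0$ and $|\xi|\le4$ form a compact subset of $\cS$, so $0\notin\cK$.
\end{proof}

\begin{lem}\label{lem:zeros}
Let $\kappa\ge1$, and let $H$ be holomorphic on the sector $|\arg\lambda|<\pi/(2\kappa)$ with $|H(\lambda)|\le C\max\{|\lambda|,|\lambda|^{-1}\}^C$. There is $C'$ such that, whenever $\lambda_0\ge2$ and $H(\lambda_0)\ne0$,
\[
\sum_{0<\lambda<\lambda_0:\ H(\lambda)=0}(\lambda/\lambda_0)^\kappa\le C'\log\lambda_0-\log|H(\lambda_0)| .
\]
\end{lem}
\begin{proof}
For a large integer $k$, the function $F(\zeta)=H(\zeta^{1/\kappa})\zeta^k(1+\zeta)^{-2k}$ is bounded on the right half-plane. Let $\zeta_0=\lambda_0^\kappa$, and take any finite set of zeros $\zeta\in(0,\zeta_0)$. Dividing by their Blaschke factors gives
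\[
|F(\zeta_0)|\le\|F\|_\infty\prod\frac{\zeta_0-\zeta}{\zeta_0+\zeta}\le\|F\|_\infty\exp\Big(-\sum\zeta/\zeta_0\Big).
\]
Taking logarithms proves the claim.
\end{proof}

\section{Main Result}\label{sec:main}

Let $m=1$ if $p>1$, and $m=2$ if $p=1$. When $n>m$, put $d=n-m$. Choose orthonormal coordinates $(x,t)\in\bbR^d\times\bbR^m$ such that no row of $\sfA^{1/2}$ is orthogonal to $\{0\}\times\bbR^m$.

For $\eta>0$, let $P_\eta$ be the prior whose measure $\mu$ in \eqref{eq:defs} is a multiple of $m$-dimensional Lebesgue measure on $\eta\bbZ^d\times\bbR^m$. In other words, $P_\eta$ is the density of $\mathcal N(0,(\sfI-\sfA)^{-1}\sfA)$ restricted to the parallel lines or planes $\sfA^{1/2}(\eta\bbZ^d\times\bbR^m)$ and renormalized.

\begin{thm}\label{thm:main}
Fix $p\ge1$ and $0\prec\sfA\prec\sfI$.
\begin{enumerate}
\item For every norm $N$ on $\bbR^n$, every prior that induces $\sfA$ under $N^p$ satisfies $\dim P_X\ge1$.
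\item Let $n>m$, let $N_0$ be any norm, and let $\varepsilon>0$. There are $\eta>0$ and a norm $N$, smooth away from the origin, such that $|N-N_0|\le\varepsilon N_0$ and $P_\eta$ induces $\sfA$ under $N^p$. Under the same loss, $\sfA$ is induced by priors of every dimension in $[m,n]$.
\item Let $1<p\le2$ and $n\ge2$. For every sufficiently small $\eta$ there is a norm $N_\eta$ such that $P_\eta$ induces $\sfA$ under $N_\eta^p$. The difference $N_\eta^p-\|\cdot\|_p^p$ is smooth away from the origin, and
\[
\big\|N_\eta^p-\|\cdot\|_p^p\big\|_{C^k}\le C_k\,\rme^{-c/\eta^2}\qquad(k\ge0),
\]
with $c>0$ and $C_k$ independent of $\eta$.
\end{enumerate}
In parts 2 and 3, $\sfA y$ is the only minimizer of \eqref{eq:post}.
\end{thm}

The prior $P_\eta$ tends weakly to the Gaussian as $\eta\to0$, but it is singular with respect to the Gaussian for every $\eta$. We prove parts 3 and 2 first, and then part 1.

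\subsection{A Small Correction Places Zeros on a Lattice}

\begin{prop}\label{prop:correct}
Let $L$ be even, convex and $p$-homogeneous, and suppose that
\begin{equation}\label{eq:decay}
|\widehat K_L(\xi,0)|\le C\rme^{-c|\xi|^2}\qquad(\xi\in\bbR^d).
\end{equation}
For every sufficiently small $\eta$ there is a real, even, $p$-homogeneous function $\delta$, smooth away from the origin, with $\|\delta\|_{C^k}\le C_k\rme^{-2\pi^2c/\eta^2}$ for all $k$ and
\[
K_{L+\delta}*(\mu_0\otimes\rmd t)=0
\]
for every locally finite $\eta\bbZ^d$-periodic measure $\mu_0$.
\end{prop}
\begin{proof}
Let $g_0,\dots,g_m\in\cH$. Since $p+m>2$, Lemma~\ref{lem:lift} gives $\rho_0,\dots,\rho_m$ with
\[
\bbE\big[|G|^p\rho_0(x/|G|)\big]=g_0(x),\qquad \bbE\big[|G|^{p+1}\rho_j(x/|G|)\big]=m\,g_j(x)\quad(j\ge1).
\]
Set $\delta(x,0)=0$ and, for $t\ne0$,
\[
\delta(x,t)=|t|^p\rho_0(x/|t|)+\sum_{j=1}^mt_j|t|^{p-1}\rho_j(x/|t|).
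\]
This function is $p$-homogeneous. Because the $\rho_j$ and their derivatives decay exponentially, it is smooth away from the origin, and $\|\delta\|_{C^k}\le C_k\max_j\|g_j\|_{\cH}$.

Rotational symmetry and Gaussian integration by parts give
\[
\bbE\,\delta(x,G)=g_0(x),\qquad \bbE\,\partial_{t_j}\delta(x,G)=\bbE[G_j\delta(x,G)]=g_j(x).
\]
Using $\phi\nabla g_0=\nabla(\phi g_0)+x\phi g_0$, we obtain
\[
\widehat K_\delta(\xi,0)=\Big(\rmi\xi\,\widehat{\phi g_0}(\xi)+\rmi\nabla\widehat{\phi g_0}(\xi),\ \widehat{\phi g_1}(\xi),\dots,\widehat{\phi g_m}(\xi)\Big).
\]
Put $T=2\pi/\eta$, and note that $\widehat K_L(0)=0$ because $L$ is even. By Lemma~\ref{lem:interp} we can choose the $g_j$, with norms at most $C\rme^{-cT^2/2}$, so that
\begin{equation}\label{eq:latzero}
\widehat K_{L+\delta}(\omega,0)=0\qquad(\omega\in T\bbZ^d).
\end{equation}
Since $L$ is real and even, \eqref{eq:latzero} persists when $\delta$ is conjugated or reflected through the origin. We may therefore replace $\delta$ by the even part of its real part.

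By \eqref{eq:latzero}, all Fourier coefficients of the continuous periodic function
\[
x\mapsto\sum_{v\in\eta\bbZ^d}\int K_{L+\delta}(x-v,t)\,\rmd t
\]
vanish, so the function is zero. Integrating its translates against $\mu_0$ over one period finishes the proof.
\end{proof}

Condition \eqref{eq:decay} will come from the following estimate. Let $\theta=(\theta',\theta'')\in\bbR^d\times\bbR^m$ be a unit vector, and let $\psi$ have polynomial growth. Integrating first over $\theta^\perp$ gives
\begin{equation}\label{eq:ridge}
\Big|\int\psi(\theta\cdot y)\phi(y)\rme^{-\rmi(\xi,0)\cdot y}\,\rmd y\Big|\le\bbE|\psi(Z_1)|\;\rme^{-|\theta''|^2|\xi|^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Here $L(y)=\sum_j|a_j\cdot y|^p$, where the $a_j$ are the rows of $\sfA^{1/2}$. Our choice of coordinates and \eqref{eq:ridge} give \eqref{eq:decay}. Let $\delta$ be given by Proposition~\ref{prop:correct}.

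Since $|a_j|\le1$ and $p\le2$, we have $\nabla^2L(y)\succeq p(p-1)|y|^{p-2}\sfA$ off the hyperplanes $a_j^\perp$. For small $\eta$, the $C^1$ function $L/2+\delta$ thus has a positive semidefinite Hessian off these hyperplanes, and so it is convex. Hence $L+\delta$ is strictly convex. It is also even, $p$-homogeneous and positive away from the origin, so it is the $p$th power of a norm. Put $N_\eta^p=(L+\delta)\circ\sfA^{-1/2}$ and apply Proposition~\ref{prop:conv}. Strict convexity makes the minimizer unique.
\end{proof}

For $p=2$, the order $\rme^{-c/\eta^2}$ cannot be improved beyond the value of $c$. Indeed, \eqref{eq:latzero} is also necessary for $P_\eta$ to induce $\sfA$. We have $\widehat K_L(\omega)=-2\rmi\sfA\omega\,\rme^{-|\omega|^2/2}$ and $|\widehat K_\delta|\le C\|\delta\|_{C^1}$, so $\|\delta\|_{C^1}\ge c\,\rme^{-2\pi^2/\eta^2}$ for small $\eta$.

\subsection{Losses with Gaussian Decay Are Dense}

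Call an even $p$-homogeneous function \emph{curved} if it is smooth and positive away from the origin and its Hessian at every $y\in\bbS$ is positive definite. When $p=1$, definiteness is required only on $y^\perp$. A curved function is the $p$th power of a norm. Among smooth even $p$-homogeneous functions, being curved is an open condition in $C^2$.

We use the Funk--Hecke formula in the following form (see \cite{Kol}). If $Y_j$ is a spherical harmonic of even degree $j$ and $r>0$, then
\begin{equation}\label{eq:FH}
\int_{\bbS}|\theta\cdot y|^rY_j(\theta)\,\rmd\theta=\lambda_j(r)|y|^rY_j(y/|y|),\qquad
\lambda_j(r)=\lambda_0(r)\prod_{l=0}^{j/2-1}\frac{r-2l}{r+n+2l},
\end{equation}
where $\lambda_0(r)=\int_{\bbS}|\theta_1|^r\rmd\theta>0$.

\begin{lem}\label{lem:dense}
Let $n>m$. The $p$th power of any norm is a uniform limit on $\bbS$ of curved functions, each of which satisfies \eqref{eq:decay} with its own constants.
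\end{lem}
\begin{proof}
Average the norm over linear maps near the identity with a smooth weight, and add a small multiple of $|\cdot|$. The $p$th power of the resulting norm is curved. Its expansion in spherical harmonics converges in $C^2$. So it suffices to approximate in $C^2$ a curved $L$ whose restriction to $\bbS$ is a finite sum of even harmonics.

Such an $L$ can be written as
\begin{equation}\label{eq:rep}
L(y)=\Pi(y)+\int_{\bbS}\Psi(\theta\cdot y)\gamma(\theta)\,\rmd\theta
\end{equation}
with $\gamma$ smooth and even. If $p$ is not an even integer, no $\lambda_j(p)$ vanishes, and we take $\Pi=0$ and $\Psi(s)=|s|^p$.

If $p$ is an even integer, the harmonics of degree at most $p$ give a homogeneous polynomial $\Pi$. For even $j>p$, the function $\lambda_j$ has a simple zero at $p$. Differentiating \eqref{eq:FH} in $r$ then gives \eqref{eq:rep} with $\Psi(s)=s^p\log|s|$. Here $\gamma$ is orthogonal to the homogeneous polynomials of degree $p$. For every $\gamma$ with this orthogonality, the integral in \eqref{eq:rep} is $p$-homogeneous.

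Choose a smooth even cutoff $0\le\chi_\varepsilon\le1$ on $\bbS$ that is zero for $|\theta''|\le\varepsilon$ and one for $|\theta''|\ge2\varepsilon$. Put $\gamma_\varepsilon=\chi_\varepsilon(\gamma-\Pi_\varepsilon)$, where $\Pi_\varepsilon=0$ unless $p$ is an even integer. In that case $\Pi_\varepsilon$ is the orthogonal projection of $\gamma$, in $L^2(\chi_\varepsilon\rmd\theta)$, onto the homogeneous polynomials of degree $p$. It tends to zero with $\varepsilon$.

Let $L_\varepsilon$ be given by \eqref{eq:rep} with $\gamma_\varepsilon$ in place of $\gamma$. It is even and $p$-homogeneous. It is smooth away from the origin, because the integral transform commutes with rotations. It satisfies \eqref{eq:decay}, by \eqref{eq:ridge} and because $\widehat K_\Pi$ is a polynomial times a Gaussian.

It remains to show that $L_\varepsilon\to L$ in $C^2$. The functions $\gamma_\varepsilon-\gamma$ are uniformly bounded, and their supremum outside the band $|\theta''|\le2\varepsilon$ tends to zero. This handles derivatives of order at most one. For $p>1$ it also handles the second derivatives, since the functions $\theta\mapsto\Psi''(\theta\cdot y)$, $y\in\bbS$, are rotations of one integrable function.

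For $p=1$, the Hessian of $L_\varepsilon-L$ at $y\in\bbS$ is
\[
2\int_{\bbS\cap y^\perp}\theta\theta^T(\gamma_\varepsilon-\gamma)\,\rmd\theta .
\]
As $m=2$, the hyperplane $y^\perp$ contains a unit vector $e\in\{0\}\times\bbR^2$. The band lies in $\{|\theta\cdot e|\le2\varepsilon\}$, so its measure in $\bbS\cap y^\perp$ tends to zero uniformly in $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Approximate $N_0(\sfA^{1/2}\cdot)^p$ by a function $L$ from Lemma~\ref{lem:dense}, and then apply Proposition~\ref{prop:correct}. For small $\eta$, the function $L+\delta$ is curved and close to $L$. Put $N^p=(L+\delta)\circ\sfA^{-1/2}$.

Since $\sfA\prec\sfI$, every nonzero locally finite $\eta\bbZ^d$-periodic $\mu_0$ defines a prior with $\mu\propto\mu_0\otimes\rmd t$. This prior induces $\sfA$ by Proposition~\ref{prop:conv}. Counting measure on $\eta\bbZ^d$ gives $P_\eta$, and Lebesgue measure gives the Gaussian. A periodized product of $d$ self-similar Cantor measures, each of dimension $s/d$, gives a prior of dimension $m+s$ for any $0<s<d$.

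Finally, a curved function is strictly convex along every line that misses the origin, and none of these priors is carried by one line. Hence \eqref{eq:post} is strictly convex.
\end{proof}

\subsection{The Prior Is Annihilated at Every Scale}

We turn to part 1. Let $a>0$ be the least eigenvalue of $\sfA$, and keep $a$ fixed from now on. For $x\in\bbR^n$ and $w\in\bbC^n$, define
\[
\Phi_{w,x}(z)=\exp\Big(-\frac a2x^2+(x+w)\cdot(z+x)-\frac1a(z+x)^2\Big).
\]
The quadratic part of the exponent is negative definite in $(x,z)$. So $x\mapsto\Phi_{w,x}$ is a continuous map into $\cS$ that tends to zero at infinity. For $f\in\cS'$ and a finite measure $Q$, put
\begin{equation}
H[f,Q,w](\lambda)=\int\langle D_\lambda f,\Phi_{w,x}\rangle\,\rmd Q(x)=\lambda^{-n}\int\langle f,\Phi_{w,x}(\cdot/\lambda)\rangle\,\rmd Q(x).
\end{equation}
There is $\kappa=\kappa(a)\ge1$ such that the real part of the quadratic form stays negative definite when $z$ is replaced by $\rme^{\rmi\vartheta}z$ with $|\vartheta|\le\pi/(2\kappa)$. Dilations change Schwartz seminorms by polynomial factors. Hence $H[f,Q,w]$ satisfies the hypotheses of Lemma~\ref{lem:zeros} with this $\kappa$.

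Say that $f$ \emph{annihilates} $Q$ if $H[f,Q,w](\lambda)=0$ for all $w\in\bbC^n$ and $\lambda>0$.

Suppose that $P_X$ induces $\sfA$ under $N^p$. The measure $\rmd Q=\rme^{-(1-a)|x|^2/2}\rmd\mu$ is finite and has the same null sets as $P$. By Proposition~\ref{prop:conv}, for almost every $y$,
\[
\int\partial_1L(y-x)\,\rme^{x\cdot y-a|x|^2/2}\,\rmd Q(x)=0 .
\]
Integrating against $\rme^{w\cdot y-|y|^2/a}$ gives $H[\partial_1L,Q,w](1)=0$. The function $\partial_1L$ is homogeneous, so it annihilates $Q$. It is also nonzero. Part 1 is therefore a consequence of the next proposition.

\subsection{An Annihilated Measure Has Dimension at Least One}

\begin{prop}\label{prop:lower}
If a nonzero $f\in\cS'(\bbR^n)$ annihilates a finite nonnegative measure $Q$, then $Q(E)=0$ for every Borel set $E$ with $\dim_HE<1$.
\end{prop}

The idea is to slice $Q$ by parallel hyperplanes. By induction, no nonzero distribution annihilates a slice that charges $E$. This forces a tangent measure of the projection of $Q$ to have few frequencies, and a measure with few frequencies cannot concentrate.

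\begin{proof}
We use induction on $n$. For $n=0$, $f$ is a nonzero number, and annihilation means $Q=0$. Let $n\ge1$. By inner regularity we may assume that $E$ is compact.

\emph{Step 1: polynomials.} Suppose that $f$ is a polynomial of degree $k$. Taking $\lambda=1$ and $w$ imaginary, uniqueness of the Fourier transform gives
\[
\int f(y-x)\,\rme^{x\cdot y-a|x|^2/2}\,\rmd Q(x)=0
\]
for real $y$, and hence for complex $y$. Take $y=-\rmi s\theta$ with $s\in\bbR$, where the leading part of $f$ does not vanish at $\theta\in\bbS$. Expanding in powers of $s$ and inverting the Fourier transform gives $\sum_{l=0}^k\pi_l^{(l)}=0$ for finite complex measures $\pi_l$ on $\bbR$. Here $\pi_k$ is a nonzero multiple of the image of $\rme^{-a|x|^2/2}Q$ under $x\mapsto\theta\cdot x$. Integrating $k$ times shows that $\pi_k$ has a locally bounded density. The set $\theta\cdot E$ has length zero, so $Q(E)=0$.

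\emph{Step 2: choice of a slice.} Now let $f$ not be a polynomial, and suppose that $Q(E)>0$. Choose, in this order, $\alpha,\beta$, then $\Lambda>1$, then $\varepsilon>0$, such that
\begin{equation}\label{eq:params}
\dim_HE<\alpha<\beta<1,\qquad \vartheta:=\frac{\kappa}{\Lambda-1}<1-\beta,\qquad \alpha':=\alpha+\Lambda\varepsilon<\beta .
\end{equation}
Take $\xi_*,g,J,\cK$ from Lemma~\ref{lem:select}. Let $\pi$ be the image of $Q$ under $x\mapsto\xi_*\cdot x$, and disintegrate $Q=\int Q_s\,\rmd\pi(s)$. There is a point $s$ in the support of $\pi$ with the following properties:
\begin{itemize}
\item[(a)] $Q_s$ is carried by $\{\xi_*\cdot x=s\}$, and $Q_s(E)>0$;
\item[(b)] the numbers $b_j=-\log_2\pi([s-2^{-j},s+2^{-j}])$ satisfy $\liminf_jb_j/j<\alpha$;
\item[(c)] for every $F\in C_0(\bbR^n)$, $s$ is a Lebesgue point, with respect to $\pi$, of $s'\mapsto\int F\,\rmd Q_{s'}$.
\end{itemize}
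Indeed, (a) holds on a subset of $\xi_*\cdot E$ of positive measure. A set of positive measure on which the lower local dimension is at least $\alpha$ has Hausdorff dimension at least $\alpha$ \cite[Prop.~2.3]{Fal}. So (b) holds almost everywhere on $\xi_*\cdot E$. Property (c) holds almost everywhere by the differentiation theorem for Radon measures \cite[Ch.~2]{Mat} and the separability of $C_0$.

No nonzero $h\in\cS'$ annihilates $Q_s$. To see this, rotate so that $Q_s$ is the product of a measure $Q'$ on $\bbR^{n-1}$ and a point mass at $x_n$. Then $\Phi_{w,x}=\Phi_{w',x'}\otimes\Phi_{w_n,x_n}$. As $w_n$ varies, the last factor runs through multiples of a fixed Gaussian times all exponentials, and these span a dense subspace of $\cS(\bbR)$. If $h$ annihilated $Q_s$, we would have
\[
\int\langle D_\lambda h,\Phi_{w',x'}\otimes\psi\rangle\,\rmd Q'(x')=0\qquad\text{for all }\psi\in\cS(\bbR).
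\]
Choose $\psi_0$ such that $h':\Phi\mapsto\langle h,\Phi\otimes\psi_0\rangle$ is nonzero, and take $\psi=D_\lambda\psi_0$. This shows that $h'$ annihilates $Q'$, which contradicts (a) and the induction hypothesis.

Since $\cK$ is compact, there are therefore finitely many pairs $(w_l,\lambda_l)$ and a constant $c>0$ with
\begin{equation}\label{eq:nondeg}
\max_l|H[h,Q_s,w_l](\lambda_l)|\ge c\qquad\text{for all }h\in\cK .
\end{equation}

\emph{Step 3: choice of scales.} The sequence
\[
u_j=b_j+\Lambda\,\#(\{0,\dots,j-1\}\setminus J)
\]
is nondecreasing. By (b), $u_M-u_0\le\alpha'M$ for arbitrarily large $M$.

Consider the integers $j\in[0,M]$ for which $u_{j+i}-u_j>\beta i$ for some $1\le i\le M-j$. Working from left to right, we can cover them by disjoint intervals $[j,j+i)$ of this kind. So there are at most $\alpha'M/\beta$ of them. In the same way, at most $M/B$ integers $j\in[0,M]$ have $u_j-u_{j-i}>Bi$ for some $1\le i\le j$. Fix $B$ with $\alpha'/\beta+1/B<1$. A fixed fraction of the integers in $[0,M]$ is of neither kind, so there are integers $t_k\to\infty$ with
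\begin{equation}\label{eq:pliss}
u_{t_k+i}-u_{t_k}\le\beta i\quad(0\le i\le k),\qquad u_{t_k}-u_{t_k-i}\le Bi\quad(0\le i\le t_k).
\end{equation}
Since $\Lambda>\beta$, the first inequality with $i=1$ shows that $t_k\in J$.

Put $R_k=2^{t_k}$, and let $h_k\in\cK$ be a positive multiple of $D_{R_k}g$. Let $\nu_k$ be the image of $2^{b_{t_k}}Q$ under $x\mapsto(x,R_k(\xi_*\cdot x-s))$, and let $\tau_k$ be its last marginal. By \eqref{eq:pliss},
\begin{equation}\label{eq:growth}
\tau_k([-2^i,2^i])\le C2^{Bi}\qquad(i\ge0).
\end{equation}
Pass to a subsequence along which $\tau_k\to\tau$ vaguely, $h_k\to h\in\cK$, and the indicator of $J-t_k$ converges on the nonnegative integers to that of a set $J_\infty$. Then $\tau$ is tempered, and \eqref{eq:pliss} gives, for all $i\ge0$,
\begin{equation}\label{eq:limit}
\tau([-2^{-i},2^{-i}])\ge2^{-\beta i},\qquad \#(\{0,\dots,i-1\}\setminus J_\infty)\le i/\Lambda .
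\end{equation}

Let $i\in J_\infty$. For large $k$, $D_{2^i}h_k$ is a positive multiple of a member of $\cK$. As $\cK$ is compact and omits zero, $D_{2^i}h=c_i\tilde h$ for some $c_i>0$ and $\tilde h\in\cK$. Testing $h=c_iD_{2^{-i}}\tilde h$ against a fixed $\Phi$ with $\langle h,\Phi\rangle=1$ gives $c_i\ge c2^{-Ci}$. Writing $H_l=H[h,Q_s,w_l]$, we get from \eqref{eq:nondeg} that
\begin{equation}\label{eq:Hlower}
\max_l|H_l(2^i\lambda_l)|\ge c2^{-Ci}\qquad(i\in J_\infty).
\end{equation}

\emph{Step 4: the limiting equation.} We show that $H_l\widehat\tau=0$ on $(0,\infty)$. For all $\lambda>0$,
\[
0=H[f,Q,w_l-\rmi\lambda\xi_*](\lambda)=\int\rme^{-\rmi\lambda\xi_*\cdot x}\langle D_\lambda g,\Phi_{w_l,x}\rangle\,\rmd Q(x).
\]
Replace $\lambda$ by $R_k\lambda$, multiply by $\rme^{\rmi R_k\lambda s}\psi(\lambda)$ with $\psi\in C_c^\infty(0,\infty)$, and integrate in $\lambda$. This gives $\int F_k\,\rmd\nu_k=0$, where
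\[
F_k(x,v)=\int\psi(\lambda)\rme^{-\rmi\lambda v}\langle D_\lambda h_k,\Phi_{w_l,x}\rangle\,\rmd\lambda .
\]
Define $F$ in the same way with $h$ in place of $h_k$.

Derivatives in $\lambda$ can be placed on the test function $\lambda^{-n}\Phi_{w_l,x}(\cdot/\lambda)$. For each order, the resulting functions, with $x\in\bbR^n$ and $\lambda\in\operatorname{supp}\psi$, form a relatively compact subset of $\cS$ and tend to zero as $|x|\to\infty$. Integration by parts therefore shows that $(1+|v|)^{B+1}F_k$ converges uniformly to $(1+|v|)^{B+1}F$, and that the limit lies in $C_0(\bbR^{n+1})$.

By \eqref{eq:growth}, the measures $(1+|v|)^{-B-1}\nu_k$ have bounded mass. Testing on product functions and using (c) and \eqref{eq:growth}, we see that $\nu_k\to Q_s\otimes\tau$ vaguely. Hence
\[
0=\int F\,\rmd(Q_s\otimes\tau)=\langle\widehat\tau,\psi H_l\rangle .
\]

\emph{Step 5: counting frequencies.} The support $\Sigma$ of $\widehat\tau$ is symmetric. By Step 4, every $H_l$ vanishes on $\Sigma\cap(0,\infty)$. Fix an integer $i_0\ge0$ with $2^{i_0}\min_l\lambda_l\ge2$. Given $j\ge0$, let $i$ be the least element of $J_\infty$ with $i\ge j+i_0$. By \eqref{eq:limit} it exists and satisfies $i-j-i_0\le i/\Lambda$. Thus $i-j\le j/(\Lambda-1)+C$.

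Apply Lemma~\ref{lem:zeros} to $H_l$ at $\lambda_0=2^i\lambda_l$, with $l$ attaining the maximum in \eqref{eq:Hlower}. This gives
\[
\#(\Sigma\cap[2^j,2^{j+1}])\le C(i+1)2^{\kappa(i-j)}\le C(j+1)2^{\vartheta j}.
\]
Consequently $\Sigma+[-1,1]$ meets $[-2^j,2^j]$ in a set of length at most $C(j+1)2^{\vartheta j}$.

Choose $\varrho\in\cS(\bbR)$ with $\varrho\ge0$, with $\varrho\ge1$ on $[-1,1]$, and with $\widehat\varrho$ supported in $[-1,1]$. The measure $\varrho\tau$ is finite, and its Fourier transform is bounded and supported in $\Sigma+[-1,1]$. By \eqref{eq:limit} and Parseval's formula,
\[
2^{-\beta j}\le\int\varrho(2^jv)\varrho(v)\,\rmd\tau(v)\le C2^{-j}\int_{-2^j}^{2^j}|\widehat{\varrho\tau}(\lambda)|\,\rmd\lambda\le C(j+1)2^{-(1-\vartheta)j}.
\]
For large $j$ this contradicts \eqref{eq:params}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Discrete Priors for Losses That Are Not Homogeneous}\label{sec:disc}

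The lower bound rests on homogeneity. Convexity and smoothness of the loss do not suffice for it.

\begin{prop}
For every $n\ge1$, $\eta>0$ and $0\prec\sfA\prec\sfI$, there is an even, convex, real-analytic loss of quadratic growth under which a prior supported on $\eta\sfA^{1/2}\bbZ^n$ induces $\sfA$.
\end{prop}
\begin{proof}
Let $F(x)=\sum_{v\in\eta\bbZ^n}\phi(x-v)$, and put
\[
L(x)=\frac{|x|^2}{2}+\log\frac{F(x)}{F(0)},\qquad \ell=L\circ\sfA^{-1/2}.
\]
Up to a constant, $L(x)$ equals $\log\sum_v\rme^{v\cdot x-|v|^2/2}$, so it is convex. The other properties hold because $F$ is even, positive, analytic and periodic. Periodicity also gives
\[
\sum_vK_L(x-v)=\sum_v(x-v)\phi(x-v)+F(x)\nabla\log F(x)=-\nabla F(x)+\nabla F(x)=0 .
\]
Proposition~\ref{prop:conv} now applies with $\mu$ proportional to counting measure on $\eta\bbZ^n$.
\end{proof}

\end{document}
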